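\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[small,bf]{caption}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Trial}{\mathrm{Trial}}
\newcommand{\Review}{\mathrm{Review}}
\newcommand{\mm}{\langle m\rangle}
\newcommand{\wh}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bookbox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}\small #1\end{minipage}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp Thresholds for Multiple Identifications\\ in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
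\maketitle

\begin{abstract}
We determine the budget needed to find the best arm in each of many bandit problems. For rewards with finitely many values, we give a strategy that is told nothing about the instance and needs only $1+\epsilon$ times the budget of an agent who knows all the distributions up to relabelling, plus an additive term. This term is of lower order when the problems are numerous, and it cannot be improved in general. The probability of success has a sharp threshold, which we compute. It is not a sum of complexities of the individual problems: the cost of each problem depends on which other problems are present. We also obtain a sharp threshold for finding the top $m$ arms.
\end{abstract}

\section{Introduction}

An agent has to solve $M$ best arm identification problems with $K$ arms each, and all the problems draw on a common budget of $n$ pulls. How large must $n$ be for all $M$ answers to be right? This multi-bandit problem was formulated by \cite{GGLB11}, who measured its difficulty by the sum $H$ of the inverse squared gaps of all the arms. \cite{BWV13} showed that their strategy SAR succeeds with a budget of order $H\log^2(MK)$ without knowing $H$. They also conjectured a lower bound in the style of \cite{ABM10}, that is, against an agent who knows the distributions but not which arm carries which. Two questions lie behind these results. What is the true complexity of the problem, and how much does it cost not to know the instance?

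Later work has clarified the case of a single problem. With fixed confidence, the complexity is known exactly as the error tends to zero \citep{GK16}, and up to constant factors at moderate error \citep{AKL26,YZZ26}. With a fixed budget, ignorance can cost a factor of order $\log K$ in the error exponent \citep{CL16,Deg23,Gol26}. For $M$ problems, one can solve each of them with error probability of order $1/M$ by the algorithm of \cite{KKS13}. This takes about $H\log M$ pulls, whereas the usual change of measure gives a lower bound of order $H$ only.

\medskip
We answer both questions, with the exact leading constant, when the problems are numerous. Suppose that the rewards take $D$ values and let $\Delta$ be the smallest gap. Let $n^*$ be the least budget with which an agent who knows the instance up to relabelling succeeds with probability $\epsilon$. We introduce a strategy, called LAR (Learn, Apply, Review), which on \emph{every} instance succeeds with probability $1-\epsilon$ as soon as
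$$n\ \ge\ (1+15\epsilon)\,n^*+C_\epsilon\, DKH\log\big(K\Delta^{-1}\log(eM)\big).$$
This is Theorem \ref{th:main}. Theorem \ref{th:formula} identifies $n^*$ with an explicit quantity $\Gamma_0$ when the reward probabilities are bounded away from zero. For fixed $K$, $D$ and $\Delta$, this quantity is of order $M\log M$ and the additive term is of order $M\log\log M$. The best probability of success therefore jumps from $0$ to $1$ at $\Gamma_0$, and ignorance is free to first order. Both theorems also hold when $s$ wrong answers are tolerated, and LAR does not need to know $s$. Theorem \ref{th:tight} shows that for Bernoulli rewards the additive term is tight up to a constant factor.

The threshold is not a sum of single-problem complexities. It can be about $K$ times smaller than the cost of solving each problem optimally with error $1/M$, and a vanishing fraction of the problems can change it by a constant factor (Section \ref{sec:ex}). The reason is that the agent only has to guard against mistaking a problem for one that is actually present, and it can learn which ones are present.

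This is the viewpoint of compound decision theory \citep{Rob51}. For nonsequential decisions, that theory compares permutation invariant rules with rules that treat each problem separately \citep{HR55,GR09}. We need such a comparison for adaptive sampling and for error rates as small as $1/M$. Our proof of it uses a product potential of the kind found in direct product theorems for query complexity \citep{Dru12,BB25}. The learning step is Occam's razor \citep{BEHW87}. The program defining $\Gamma_0$ is a weighted form of that of \cite{Che59}, and we attain it by guessing and then verifying, as in \cite{Kar16}.

\medskip
We also treat the other problem of \cite{BWV13}, that of finding the $m$ best of $K$ arms. For Gaussian rewards, \cite{SJR17} and \cite{CLQ17} proved instance-wise lower bounds that account for the number of arms on the other side of the boundary, and the latter authors matched them up to doubly logarithmic factors. A sharp constant was found by \cite{MN14} for sparse recovery with two known distributions. Theorem \ref{th:topm} gives the sharp constant for unknown and heterogeneous distributions when $K$ is large.

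All our results concern the budget at which the error probability becomes small. They say nothing about its exponential decay afterwards, and we make no claim about the running time of LAR.

\section{Problem setup}

There are $M\ge2$ problems with $K\ge2$ arms each. Arm $i$ of problem $p$ has distribution $\nu_i(p)$ and mean $\mu_i(p)$, with $\mu_1(p)>\mu_2(p)\ge\dots\ge\mu_K(p)$. The rewards are independent and lie in a known set $\cX\subset[0,1]$ with $D\ge2$ elements. The agent makes at most $n$ pulls and then names one arm in each problem. We write $F$ for the number of problems in which the named arm is not the best. Let $\Delta_i(p)=\mu_1(p)-\mu_i(p)$ for $i\ge2$, let $\Delta_1(p)=\Delta_2(p)$, and let $\Delta$ be the smallest of all these gaps. Put
$$H_p=\sum_{i=1}^K\Delta_i(p)^{-2},\qquad H=\sum_{p=1}^MH_p,\qquad \ell=\log\big(K\Delta^{-1}\log(eM)\big),\qquad R=DKH\ell .$$
Note that $MK\le H\le MK\Delta^{-2}$.

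The instance is \emph{shuffled}: the problems are presented in a uniformly random order, and so are the arms of each problem, independently. For an integer $0\le s<M$, let $n_s^*(\delta)$ be the least budget with which some strategy achieves $\P(F\le s)\ge\delta$. This strategy may be randomized and may be designed for the instance. An agent can always do the shuffling itself, so our upper bounds hold for every fixed labelling.

\medskip
After shuffling, a problem appears as a $K$-tuple $\theta=(\theta_1,\dots,\theta_K)$ of distributions. Let $\Theta$ be the finite set of tuples that can appear, and let $w(\theta)$ be the expected number of problems that appear as $\theta$, so that $\sum_\theta w(\theta)=M$. We write $j(\theta)$ for the position of the best arm, $\Delta_i(\theta)$ for the gaps, and $H_\theta=\sum_i\Delta_i(\theta)^{-2}$. The instance is \emph{$\alpha$-regular} if every arm gives probability at least $\alpha>0$ to every point of $\cX$. For such an instance our complexity measure is $\Gamma_s=\sum_\theta w(\theta)\gamma_s(\theta)$, where
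$$\gamma_s(\theta)=\min\bigg\{\sum_{i=1}^Kt_i\ :\ t\in\mathbb{R}_+^K,\ \sum_{\lambda\in\Theta:\ j(\lambda)\ne j(\theta)}w(\lambda)\,e^{-\sum_it_i\KL(\theta_i,\lambda_i)}\le s+1\bigg\}.$$
If $j(\lambda)\ne j(\theta)$, then in passing from $\theta$ to $\lambda$ the means at positions $j(\theta)$ and $j(\lambda)$ move by at least $\Delta_{j(\lambda)}(\theta)$ in total. Pinsker's inequality then gives
\begin{equation}\label{eq:pinsker}
\sum_i\Delta_i(\theta)^{-2}\,\KL(\theta_i,\lambda_i)\ge1 .
\end{equation}
So the sum in the constraint can be divided by $e^x$ at an extra cost $xH_\theta$. In particular $\gamma_s(\theta)\le H_\theta\log\frac{M}{s+1}$. Conversely $\gamma_0(\theta)\ge\log(M/2)/\log(1/\alpha)$, since the weights in the constraint add up to at least $M/2$ and every divergence is at most $\log(1/\alpha)$.

\medskip
A \emph{policy} with horizon $h$ is a deterministic rule for a single problem, which makes at most $h$ pulls and names an arm. If a policy $\pi$ is run on every problem, the expected numbers of pulls and of wrong answers are
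$$\Cost(\pi)=\sum_\theta w(\theta)\,\E_\theta[\text{number of pulls}],\qquad \Err(\pi)=\sum_\theta w(\theta)\,\P_\theta(\text{wrong answer}).$$
The \emph{state} of a problem is the $K\times D$ array that counts how often each arm has given each reward. A \emph{table policy} chooses its next action as a function of the state. There are at most $(2K)^{(h+1)^{KD}}$ table policies with horizon $h$.

Throughout the paper $\epsilon\in(0,1/100]$. The letters $c$ and $C$ denote positive universal constants, and $C_\epsilon$, $C_{\epsilon,\alpha}$ depend only on their subscripts. All of them may change from line to line. In Sections \ref{sec:multi} and \ref{sec:complexity} we set
$$\tau_0=\lceil2\Delta^{-2}\log(2MK/\epsilon)\rceil,\qquad \tau=\lceil K\tau_0/\epsilon\rceil ,$$
so that $\log\tau\le C_\epsilon\ell$. By Hoeffding's inequality, after $\tau_0$ pulls of each arm of a problem, the empirical best arm is wrong with probability at most $\epsilon/(2M)$. We also use Bernstein's inequality in the following form. If $X$ is a sum of independent variables with values in $[0,b]$, then for $\rho\in(0,1]$ and $x>0$,
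\begin{equation}\label{eq:bern}
\P\big(|X-\E X|>\rho\,\E X+2bx/\rho\big)\le2e^{-x}.
\end{equation}

\section{Multi-bandit best arm identification}\label{sec:multi}

LAR has three steps, given in Figure \ref{fig:LAR}. It first solves a small random sample of the problems with great care, and uses this sample to choose a policy. It then runs the policy on all the problems. This leaves some number $S$ of wrong answers, which the last step removes. The saving comes from this last step. Confirming an answer only requires an error probability of order $1/S$, rather than $1/M$, so the step costs about $H\log S$.

Let $L=\lceil\log_2n\rceil$. We use one known result as a subroutine. For rewards in $[0,1]$, the algorithm of \citet[Theorem 3.1]{KKS13} with parameter $\delta\le1/10$ returns the best arm within $C\sum_i\Delta_i^{-2}\log(\delta^{-1}\log(e/\Delta_i))$ pulls, with probability at least $1-\delta$. Let $\Trial(p,k,\delta)$ run this algorithm on problem $p$ with parameter $\min(\delta,1/10)$ for exactly $k$ new pulls, aborting it or wasting pulls if necessary. A trial returns a wrong arm with probability at most $\delta$. When $n\ge H$, it returns the best arm with probability at least $9/10$ provided that
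\begin{equation}\label{eq:trial}
k\ge CH_p\log\big(L(1+1/\delta)\big).
\end{equation}
The procedure $\Review(p,j,\delta,y)$ examines a proposed answer $j$. For $k=2,4,8,\dots$ it does the following.
\begin{itemize}
\item[(a)] Run $\Trial(p,k,\delta/L)$. If it returns $j$, stop and return $j$.
\item[(b)] Run $\Trial(p,k,yk/n)$. If it returns an arm, stop and return that arm.
\end{itemize}

\begin{figure}[t]
\bookbox{
For $u\ge1$, let $\Pi_u$ be the set of table policies with horizon $2^u$, and let
$$\eta_u=2^{-u}/L,\qquad W_u=2^{u+1}(\log|\Pi_u|+L)/(\epsilon\eta_u).$$
\begin{itemize}
\item[(1)] \emph{Learn.} For $u=1,\dots,L$, put each problem in $A_u$ independently with probability $\eta_u$. For each $p\in A_u$, reshuffle its arms and record $2^u$ new rewards from each arm. Label each $p\in\bigcup_uA_u$ with $\Review(p,j,n^{-2},n^{-1})$, where $j$ is arbitrary. Simulate each $\pi\in\Pi_u$ on the rewards recorded for $A_u$. Let $\wh C_u(\pi)$ be its total number of pulls and $\wh E_u(\pi)$ its number of disagreements with the labels, both divided by $\eta_u$.
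\item[(2)] \emph{Apply.} Call $(u,\pi)$ affordable if $W_u\le\epsilon n$ and $\wh C_u(\pi)\le(1-6\epsilon)n$. Choose an affordable pair that minimizes $V=\wh E_u(\pi)+W_u$. Run its policy on every problem $p$, with reshuffled arms and new rewards, to get an answer $J_p$. Set $S=\min(M,3V)$. If no pair is affordable, choose the $J_p$ arbitrarily and set $S=M$.
\item[(3)] \emph{Review.} For $z=\lceil\log L\rceil,\,2\lceil\log L\rceil,\,4\lceil\log L\rceil,\dots$, make a pass that computes $\Review(p,J_p,e^{-z},Se^{-z})$ for every $p$.
\end{itemize}
Output: When $n$ pulls have been made, the answers of the last completed pass (arbitrary answers if there is none).
}
\caption{\label{fig:LAR} The LAR (Learn, Apply, Review) strategy.}
\end{figure}

\begin{theorem}\label{th:main}
For every instance and every $0\le s<M$, LAR satisfies $\P(F>s)\le\epsilon$ whenever
$$n\ge(1+15\epsilon)\,n_s^*(\epsilon)+C_\epsilon R .$$
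\end{theorem}

The theorem combines two propositions. The first says that LAR competes with every policy on its lists. It does not need the rewards to take finitely many values.

\begin{proposition}\label{prop:learn}
Let the rewards be arbitrary in $[0,1]$, and let each $\Pi_u$ be any finite nonempty set of policies with horizon $2^u$. Suppose that some $\pi\in\Pi_u$ satisfies $\Cost(\pi)\le(1-8\epsilon)n$ and $n\ge C_\epsilon HG$, where
$$G=\log\Big(2^u+\log|\Pi_u|+\log H+\frac{\Err(\pi)}{s+1}\Big).$$
Then LAR satisfies $\P(F>s)\le\epsilon$.
\end{proposition}

\begin{proof}
Write $x=n/H$ and assume $x\ge aG$, where $a$ is large in terms of $\epsilon$.

We begin with two facts on reviews. First, once $k$ satisfies \eqref{eq:trial} for a trial whose success ends the review, each doubling of $k$ happens with probability at most $1/10$. The expected cost of $\Review(p,j,\delta,y)$ is therefore at most
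\begin{equation}\label{eq:review}
CH_p\log(2L/\delta)\ \text{ if $j$ is the best arm},\qquad CH_p\log\Big(L+\frac{Ln}{yH_p}\Big)\ \text{ in all cases}.
\end{equation}
Second, consider a collection of reviews with the same $\delta$ and $y$, of which at most $S'$ start from a wrong answer. Within the budget, a review completes at most $L$ trials of type (a), and the lengths of all completed trials add up to at most $n$. So the expected number of these reviews that return a wrong arm within the budget is at most $S'\delta+y$.

\emph{Steps (1) and (2).} All labels are right with probability at least $1-2/n$. The expected cost of step (1) is at most $\sum_{v\le L}\eta_v(MK2^v+CHL)\le CH$, so it exceeds $\epsilon n$ with probability at most $C/(\epsilon x)$. Computed with the true labels, $\wh C_v(\pi')$ and $\wh E_v(\pi')$ are sums of independent variables in $[0,2^v/\eta_v]$, with means $\Cost(\pi')$ and $\Err(\pi')$. By \eqref{eq:bern} and a union bound, with probability at least $1-4Le^{-L}$ all $v\le L$ and $\pi'\in\Pi_v$ satisfy
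$$|\wh C_v(\pi')-\Cost(\pi')|\le\epsilon\,\Cost(\pi')+W_v,\qquad |\wh E_v(\pi')-\Err(\pi')|\le\epsilon\,\Err(\pi')+W_v .$$
With probability at least $1-4e^{-L}$, the actual numbers of pulls and of wrong answers of the policy chosen in step (2) satisfy the same two inequalities. Let $\xi$ be the intersection of all these good events. For large $a$ we have $\P(\xi)\ge1-\epsilon/4$.

On $\xi$, an affordable policy has $\Cost\le(1-5\epsilon)n/(1-\epsilon)\le(1-4\epsilon)n$. Hence step (2) uses at most $(1-2\epsilon)n$ pulls, and at least $\epsilon n$ are left for step (3). The chosen policy gives at most $\frac{1+\epsilon}{1-\epsilon}V+V\le3V$ wrong answers, so in all cases at most $S$ of the $J_p$ are wrong. Moreover
$$S\le\bar S:=6\big(\Err(\pi)+W_u/\epsilon\big).$$
Indeed, if $W_u\le\epsilon n$, then $u\le L$, the pair $(u,\pi)$ is affordable, and $V\le(1+\epsilon)\Err(\pi)+2W_u$. Otherwise $S\le M\le n\le W_u/\epsilon$.

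\emph{Step (3).} Condition on an outcome of the first two steps in $\xi$. Let $z_*$ be the first value of $z$ that is at least $\log\frac{40\bar S}{\epsilon(s+1)}$. By Markov's inequality, pass $z$ is completed with more than $s$ wrong answers with probability at most $2Se^{-z}/(s+1)$. The sum of these probabilities over $z\ge z_*$ is at most $\epsilon/10$.

It remains to show that pass $z_*$ is completed. By \eqref{eq:review}, the expected cost of pass $z$ is at most
$$CHz+C\sum_{p:\ J_p\text{ wrong}}H_p\log\Big(1+\frac{n}{SH_p}\Big)\le CH\big(z+\log(1+x)\big),$$
where we used Jensen's inequality with the weights $H_p/H$. We have $\log L\le C(G+\log x)$, and thus $z_*\le C_\epsilon(G+\log x)$. There are at most $\log_2(2z_*)$ passes up to $z_*$, so their total expected cost is at most $C_\epsilon H(G+\log^2x)$. For large $a$ this is at most $\epsilon^2n/2$. These passes then fit in $\epsilon n$ pulls with probability at least $1-\epsilon/2$. The three failure probabilities add up to less than $\epsilon$.
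\end{proof}

An agent who knows the instance is not restricted to policies. It can move between problems, and it can infer facts about one problem by ruling out those it has recognized elsewhere. The second proposition says that this is worth very little.

\begin{proposition}\label{prop:decouple}
Let $N=\min\{|\Theta|,\,K(\tau+1)^{KD}\}$ and $B=s+2N\log(M+1)+2\log(4/\epsilon)$. If some strategy with budget $n$ achieves $\P(F\le s)\ge\epsilon$, then some table policy $\pi$ with horizon $2\tau$ satisfies
$$\Cost(\pi)\le(1+4\epsilon)n,\qquad \Err(\pi)\le3\tau B/\epsilon^2 .$$
\end{proposition}

\begin{proof}
Think of the rewards of each arm as written in advance on a tape. The first $\tau$ entries of the $K$ tapes of a problem form its \emph{head}, and the other entries form its \emph{tail}.

\emph{Closing a problem.} When the strategy has made $\tau$ pulls in a problem, we \emph{close} it. This means that we read the first $\tau_0$ entries of each of its tapes and fix as our answer the empirical best arm on these entries. The strategy itself goes on unchanged, but we do not count its later pulls in this problem. Since $K\tau_0\le\epsilon\tau$, the total number $T$ of counted pulls is at most $(1+\epsilon)n$, with at most $2\tau$ in each problem. From now on $F$ refers to the modified answers. By the choice of $\tau_0$ we have $\P(F\le s)\ge\epsilon/2$.

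\emph{Passing to independent problems.} Let $\Q$ be the model in which the $M$ tuples are drawn independently from $w/M$. If $N=|\Theta|$, the \emph{type} of a problem is its tuple $\theta$. Otherwise it consists of $j(\theta)$ and the $K$ histograms of the head. In both cases there are at most $N$ types, the type determines the best arm, and the law of the head given $\theta$ and the type depends only on the type.

Let $\mathbf{c}$ be the vector that counts the problems of each type, and let $q$ be the law of the type of one problem under $\Q$. For any value $c_0$ that $\mathbf{c}$ can take,
\begin{equation}\label{eq:types}
\P(\mathbf{c}=c_0)\le e^{-M\,\KL(c_0/M,\,q)}\le(M+1)^N\,\Q(\mathbf{c}=c_0).
\end{equation}
The second inequality is the standard lower bound on a multinomial probability \citep[Theorem 11.1.4]{CT06}. For the first, index the problems by their original labels. Under $\P$ their types $Y_p$ are independent, and $q$ is the average of their laws. With $f=c_0/(Mq)$, the inequality of arithmetic and geometric means gives $\E\prod_pf(Y_p)\le1$. On $\{\mathbf{c}=c_0\}$ the product equals $e^{M\KL(c_0/M,q)}$, which proves \eqref{eq:types}.

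Let $\omega$ list the type and the tail of each original problem, but not the order of presentation. The values of $\mathbf{c}$ with probability below $\frac\epsilon4(M+1)^{-N}$ have total probability at most $\epsilon/4$. So we can fix an $\omega$ such that $\P(F\le s\mid\omega)\ge\epsilon/4$ and such that its count vector $c_0$ has $\P(\mathbf{c}=c_0)\ge\frac\epsilon4(M+1)^{-N}$.

We now run the strategy under $\Q$. It needs the tail of a problem only after that problem has been closed. At that point we look at the type and the head of the problem. We pick uniformly a problem of the same type in $\omega$ that has not been picked before, and we give its tail to the strategy. If there is none, we stop and guess the remaining answers. Under $\Q(\cdot\mid\mathbf{c}=c_0)$, just as under $\P(\cdot\mid\omega)$, the types are arranged uniformly, the heads are independent given the types, and the tails are matched uniformly within each type. So the two runs have the same law, and \eqref{eq:types} gives $\Q(F\le s)\ge(\epsilon/4)^2(M+1)^{-2N}$. Hence, for every $\kappa>0$,
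\begin{equation}\label{eq:laplace}
\E_\Q\,e^{-\kappa T-F}\ge e^{-(1+\epsilon)\kappa n-B}.
\end{equation}

\emph{Passing to one problem.} Consider one problem drawn from $w/M$, with horizon $2\tau$ and payoff $\exp(-\kappa\cdot\text{number of pulls}-\mathbf{1}_{\{\text{wrong answer}\}})$. The posterior law of $\theta$ depends only on the state. By backward induction, the best expected payoff from a state $x$ is a function $v(x)$, and a table policy $\pi$ attains the value $v_0$ of the empty state.

In the run under $\Q$, attach to each problem the factor $v(x)$ of its current state. When its answer is fixed, reveal its tuple and its tapes, and replace this factor by the realized payoff. The problems are independent, so the posterior law of an unanswered problem depends only on its own state. Each counted pull and each answer changes one factor, and by the definition of $v$ it does not increase that factor in expectation. The product of the factors is thus a supermartingale, and $\E_\Q e^{-\kappa T-F}\le v_0^M$. With \eqref{eq:laplace} we get $M(1-v_0)\le(1+\epsilon)\kappa n+B$.

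Let $\bar n=\max(n,2\tau B/\epsilon^2)$ and $\kappa=B/(\epsilon\bar n)$, so that $2\tau\kappa\le\epsilon$. For $y\in[0,\epsilon]$ and $b\in\{0,1\}$ we have $1-e^{-y-b}\ge(1-\epsilon)y+b/2$. Therefore
$$(1-\epsilon)\kappa\,\Cost(\pi)+\tfrac12\Err(\pi)\le M(1-v_0)\le(1+2\epsilon)\kappa\bar n,$$
which gives $\Cost(\pi)\le(1+4\epsilon)\bar n$ and $\Err(\pi)\le3B/\epsilon$. This ends the proof if $\bar n=n$ or if $\pi$ makes no pull. Otherwise $M\le\Cost(\pi)\le3\tau B/\epsilon^2$, and a policy that answers without pulling has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Proposition \ref{prop:decouple} with budget $n_s^*(\epsilon)$. The resulting policy lies in $\Pi_u$ for $u=\lceil\log_2(2\tau)\rceil$, and its cost is at most $(1+4\epsilon)n_s^*(\epsilon)\le(1-8\epsilon)n$. Each of the four terms in the definition of $G$ is at most $e^{C_\epsilon KD\ell}$. Thus $HG\le C_\epsilon R$, and Proposition \ref{prop:learn} applies.
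\end{proof}

\section{The multi-bandit complexity}\label{sec:complexity}

We now compute $n_s^*$, and then show that the term $R$ is needed. Two estimates will be used here and in the next section. Let $\wh\nu$ be the empirical distribution of $t$ rewards. If these are drawn from $\nu$, Hoeffding's inequality and a union bound over the subsets of $\cX$ give
\begin{equation}\label{eq:typical}
\P\big(t\|\wh\nu-\nu\|_1^2>\zeta\big)\le2^De^{-\zeta/2}\le\tau^{-4},\qquad\text{where }\zeta=2D+8\log\tau .
\end{equation}
Next, if all the masses of $\nu$ and $\nu'$ are at least $\alpha$, then for any $t$ rewards
\begin{equation}\label{eq:llr}
\Big|\log\frac{d\nu^{\otimes t}}{d\nu'^{\otimes t}}-t\,\KL(\nu,\nu')\Big|\le\epsilon t\,\KL(\nu,\nu')+\frac{t\|\wh\nu-\nu\|_1^2}{8\epsilon\alpha^2}.
\end{equation}
Indeed the left side is at most $t\|\wh\nu-\nu\|_1\|\log(\nu/\nu')\|_\infty$, the last norm is at most $\alpha^{-1}\sqrt{\KL(\nu,\nu')/2}$ by Pinsker's inequality, and $xy\le\epsilon x^2+y^2/(4\epsilon)$.

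\begin{theorem}\label{th:formula}
For every $\alpha$-regular instance and every $0\le s<M$,
$$(1-6\epsilon)\Gamma_s-C_\epsilon R\ \le\ n_s^*(\epsilon)\ \le\ n_s^*(1-\epsilon)\ \le\ (1+15\epsilon)\Gamma_s+C_{\epsilon,\alpha}R .$$
Moreover LAR satisfies $\P(F>s)\le\epsilon$ whenever $n$ is at least the right-hand side.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\pi$ be given by Proposition \ref{prop:decouple} with budget $n_s^*(\epsilon)$, and let $U=\max\{1,\Err(\pi)/(s+1)\}$. Write $e(\theta)$ for the error probability of $\pi$ on $\theta$, and $c_i(\theta)$ for its expected number of pulls of arm $i$. For any event $\mathcal{E}$ determined by the run, $\sum_ic_i(\theta)\KL(\theta_i,\lambda_i)\ge\kl(\P_\theta(\mathcal{E}),\P_\lambda(\mathcal{E}))$, where $\kl$ is the binary relative entropy \citep[Lemma 1]{KCG16}. Take for $\mathcal{E}$ the event that the answer is $j(\theta)$. If $e(\theta)\le\epsilon$ and $j(\lambda)\ne j(\theta)$, we obtain
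$$\sum_ic_i(\theta)\KL(\theta_i,\lambda_i)\ge(1-\epsilon)\log\frac1{e(\lambda)}-\log2 .$$
With $t_i=c_i(\theta)/(1-\epsilon)$, the sum in the definition of $\gamma_s(\theta)$ is therefore at most $4\Err(\pi)$. By \eqref{eq:pinsker},
$$\gamma_s(\theta)\le\frac1{1-\epsilon}\sum_ic_i(\theta)+H_\theta\log(4U).$$
The tuples with $e(\theta)>\epsilon$ have total weight at most $(s+1)U/\epsilon$. Put $y=M/(s+1)$ and $b=U/(\epsilon\Delta^2)$. Since $\gamma_s(\theta)\le H_\theta\log y$, $H_\theta\le K\Delta^{-2}$ and $H\ge MK$, these tuples contribute at most $H\min(1,b/y)\log y\le H\log b$ to $\Gamma_s$. Summing over all tuples and using $\log U\le C_\epsilon(\ell+\log N)$, we get
\begin{equation}\label{eq:lower}
\Gamma_s\le(1+6\epsilon)\,n_s^*(\epsilon)+C_\epsilon H(\ell+\log N).
\end{equation}
The lower bound follows because $\log N\le C_\epsilon KD\ell$.

\emph{Upper bound.} Let $t^*(\theta)$ attain $\gamma_s(\theta)$, and consider the following policy.
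\begin{itemize}
\item[(i)] For $k=1,\dots,\tau_0$, pull each arm once, and let $\wh\nu_i$ be the empirical distribution of arm $i$. Stop as soon as some $\theta'\in\Theta$ satisfies $\gamma_s(\theta')\le Kk/\epsilon$ and $k\|\wh\nu_i-\theta'_i\|_1^2\le\zeta$ for all $i$. Take the first such $\theta'$ in a fixed order.
\item[(ii)] Draw $t_i=\lceil t_i^*(\theta')/(1-\epsilon)\rceil$ new rewards from each arm $i$, with empirical distribution $\wh\nu_i'$. If $\sum_it_i\|\wh\nu'_i-\theta'_i\|_1^2\le18K\zeta/\epsilon$, answer $j(\theta')$.
\item[(iii)] If (i) finds no tuple or the test in (ii) fails, draw $\tau_0$ new rewards from each arm and answer with the empirical best arm.
\end{itemize}
Since $\gamma_s\le K\tau_0/2$, this policy makes at most $4K\tau_0\le\tau$ pulls.

Let $\theta$ be the true tuple. By \eqref{eq:typical}, with probability at least $1-\tau^{-3}$, every empirical distribution formed in (i) and (ii) is within $\sqrt{\zeta/t}$ of the true one, where $t$ is its sample size. On this event $\theta$ itself qualifies in (i) as soon as $Kk\ge\epsilon\gamma_s(\theta)$. So (i) stops with $Kk\le\epsilon\gamma_s(\theta)+K$, and $\gamma_s(\theta')\le\gamma_s(\theta)+K/\epsilon$. Also $\|\theta_i-\theta_i'\|_1^2\le4\zeta/k$ and $\sum_it_i\le2Kk/\epsilon$. The sum tested in (ii) is thus at most $2K\zeta+16K\zeta/\epsilon$, and (iii) is not reached. It follows that the cost of the policy is at most $(1+3\epsilon)\Gamma_s+2MK/\epsilon$.

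We turn to its errors. Step (iii) contributes at most $1$ to $\Err$. For a given $\theta'$, a change of measure with \eqref{eq:llr} shows that a tuple $\lambda$ passes the test in (ii) with probability at most
$$\exp\Big(\frac{3K\zeta}{\epsilon^2\alpha^2}-\sum_it_i^*(\theta')\KL(\theta_i',\lambda_i)\Big).$$
Multiply by $w(\lambda)$ and sum over the $\lambda$ with $j(\lambda)\ne j(\theta')$. By the definition of $t^*(\theta')$, the result is at most $(s+1)\exp(3K\zeta/(\epsilon\alpha)^2)$. Since $\theta'$ is a function of the state at the end of (i), it takes at most $(\tau+1)^{KD}$ values. Hence $\Err\le\bar E:=(s+1)\exp(C_{\epsilon,\alpha}KD\ell)$.

Finally, by backward induction, the minimum of $\Cost+(MK/\bar E)\,\Err$ over the policies with horizon $\tau$ is attained by a table policy $\pi$. Comparing $\pi$ with the policy above, we find $\Cost(\pi)\le(1+3\epsilon)\Gamma_s+3MK/\epsilon$ and $\Err(\pi)\le(1+\tau)\bar E$. Proposition \ref{prop:learn} concludes the proof.
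\end{proof}

Suppose that $K$, $D$, $1/\Delta$ and $1/\alpha$ stay bounded while $M\to\infty$, so that $R=o(\Gamma_0)$. For any fixed $\rho>0$, the success probability of every strategy tends to $0$ if $n\le(1-\rho)\Gamma_0$. If $n\ge(1+\rho)\Gamma_0$, then by Theorems \ref{th:main} and \ref{th:formula} that of LAR tends to $1$, provided that $\epsilon$ tends to $0$ slowly enough with $M$. The constant in Theorem \ref{th:main} depends on $\epsilon$ alone, so this rate can be fixed once and for all, and no parameter is left to tune.

The next result shows that $R$ cannot be replaced by a term of smaller order in Theorem \ref{th:main}, even if the factor $1+15\epsilon$ is replaced by any constant. The obstacle is that bad arms can spell out the name of a problem, which helps only an agent who knows the instance.

\begin{theorem}\label{th:tight}
Let $K$ be even and larger than a universal constant, and let $\Delta\le(5K)^{-4}$. There are an $M$ and a family of Bernoulli instances with smallest gap $\Delta$ such that the following holds with $R_0=MK^2\Delta^{-2}\log(1/\Delta)$. Every instance of the family has $cR_0\le R\le CR_0$ and $n_0^*(0.99)\le CR_0/K$. Every strategy with budget at most $cR_0$ has $\P(F=0)<0.01$ on some instance of the family.
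\end{theorem}

\begin{proof}
Let $k=K/2$, and let $M$ be an even number between $\Delta^{-K/8}/2$ and $\Delta^{-K/8}$. A \emph{name} is a multiset of $k$ means taken from a grid of step $\sqrt\Delta$ in $[0.1,0.2]$. There are at least $(\Delta^{-1/2}/(10k))^k\ge M$ names, and we fix $M$ of them. Each problem has $k$ arms that spell its own name, and $k$ other arms. In a problem of the first kind these other arms have means $(\frac12+\Delta,\frac12,\dots,\frac12)$. In a problem of the second kind they have means $(\frac12+2\Delta,\frac12+\Delta,\frac12,\dots,\frac12)$. The family consists of all the ways of giving each kind to half of the names. Up to constant factors, $H$ is $MK\Delta^{-2}$, $\ell$ is $\log(1/\Delta)$, and $\log M$ is $K\log(1/\Delta)$. So $R$ is of order $R_0$.

An agent who knows the instance reads all the names with $C\Delta^{-1}\log M$ pulls per arm, and so learns the best mean of each problem. It then repeats the following attempt in each problem. It pulls each arm $C\Delta^{-2}\log K$ times, pulls the empirical best arm $C\Delta^{-2}\log M$ more times, and accepts this arm if the new average is within $\Delta/2$ of the best mean. For large $C$, each attempt accepts the best arm with probability at least $1/2$, and all names and answers are right with probability at least $0.995$. When the names are right, the expected cost is at most $CM\Delta^{-2}\log M\le CR_0/K$. Markov's inequality gives the bound on $n_0^*(0.99)$.

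Now suppose that a strategy with budget $n$ succeeds with probability at least $0.01$ on every instance of the family. Consider the instance with $k$ arms per problem obtained by deleting the names. We can attach the names to its problems at random and simulate their rewards, so this instance has $n_0^*(0.01)\le n$. It also has $|\Theta|=k^2$. Let $\theta$ be a tuple of the first kind and let $i\ne j(\theta)$. Raising the mean at position $i$ to $\frac12+2\Delta$ gives a tuple of weight at least $2M/K^2$, at a divergence of at most $16\Delta^2$. Every feasible $t$ in the definition of $\gamma_0(\theta)$ thus has $t_i\ge\log(2M/K^2)/(16\Delta^2)$. Hence $\Gamma_0\ge cR_0$. On the other hand \eqref{eq:lower} gives $\Gamma_0\le1.06\,n+CR_0/K$. For large $K$ this forces $n>cR_0/2$.
\end{proof}

\section{$m$-best arms identification}\label{sec:mbest}

There is now a single set of $K$ arms, presented in random order, with rewards in $\cX$, distributions $\nu_i$ and means $\mu_1\ge\dots\ge\mu_K$. The agent must name the first $m$ arms, which we call \emph{good}. The others are \emph{bad}, and two arms are \emph{opposite} if one is good and the other is bad. Let $\Delta=\mu_m-\mu_{m+1}>0$, and let $n^*(\delta)$ be the least budget with which a strategy designed for the instance succeeds with probability at least $\delta$. Put $\ell'=\log(D\Delta^{-1}\log(eK))$ and $R^{\mm}=DK\Delta^{-2}\ell'$. For an $\alpha$-regular instance let
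$$\Gamma^{\mm}=\sum_{i=1}^K\gamma_i,\qquad\text{where $\gamma_i\ge0$ solves}\quad\sum_{j\text{ opposite to }i}e^{-\gamma_i\KL(\nu_i,\nu_j)}=1 .$$

The new difficulty is that a sample of arms cannot be labelled on its own, because whether an arm is good depends on all the other arms. The strategy ARP (Accepts and Rejects by Precedent) of Figure \ref{fig:ARP} labels its sample gradually, from both ends, in the spirit of the selection algorithm of \cite{FR75}. Unlike those of SAR, its accepts and rejects are provisional.

In this section $\tau=\lceil(n/K)\log(eK)\rceil$. Each arm has a tape of $\tau$ rewards, and an entry costs a pull only the first time it is read. A \emph{state} is a histogram of at most $\tau$ rewards. An arm \emph{visits} a state if some initial segment of its tape has this histogram. The \emph{score} of an arm is the average of its whole tape. Arms are ranked by decreasing score, with ties broken by position.

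\begin{figure}[t]
\bookbox{
Let $\eta=\tau^{-3}$ and $W=\tau^{2D+4}$. If $K\le W^2$, pull each arm $\lfloor n/K\rfloor$ times and output the $m$ empirical best arms. Otherwise proceed as follows.
\begin{itemize}
\item[(1)] Put each arm in $A$ independently with probability $\eta$, and read the whole tapes of these arms. Set $A^+=A^-=\emptyset$ and $d=K+1$.
\item[(2)] Read the tape of each arm from the beginning. At each state, including the empty one, reject the arm if no arm of $A^+$ visits this state. Otherwise accept it if no arm of $A^-$ visits this state. Otherwise read on, or reject if the tape is finished. Let $P$ be the set of accepted arms.
\item[(3)] If $d<100W$, go to (4). Otherwise compute, for each $q\in A\setminus(A^+\cup A^-)$,
$$\wh r(q)=|P|+\eta^{-1}\big|\{i\in A\setminus P: i=q\text{ or $i$ is above }q\}\big|-\eta^{-1}\big|\{i\in A\cap P: i\text{ is below }q\}\big| .$$
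If $\wh r(q)\le m-d/20$, add $q$ and all arms of $A$ above it to $A^+$. If $\wh r(q)>m+d/20$, add $q$ and all arms of $A$ below it to $A^-$. Then halve $d$ and return to (2).
\item[(4)] Draw $\lfloor\epsilon n/K\rfloor$ new rewards from each arm. The \emph{suspects} are the $\lceil K/\tau\rceil$ arms of $P$ with the lowest new averages and the $\lceil K/\tau\rceil$ arms outside $P$ with the highest (all of them if there are fewer). Read their whole tapes.
\end{itemize}
Output: The arms of $P$ that are not suspects, completed to $m$ arms by the suspects with the best scores. If this is impossible or the budget runs out, any $m$ arms.
}
\caption{\label{fig:ARP} The ARP (Accepts and Rejects by Precedent) strategy.}
\end{figure}

\begin{theorem}\label{th:topm}
On every instance, ARP fails with probability at most $\epsilon$ whenever
$$n\ge(1+5\epsilon)\,n^*(\epsilon)+C_\epsilon R^{\mm}.$$
On an $\alpha$-regular instance, $n^*(\epsilon)\ge(1-3\epsilon)\Gamma^{\mm}-C_{\epsilon,\alpha}R^{\mm}$, and ARP fails with probability at most $\epsilon$ whenever $n\ge(1+6\epsilon)\Gamma^{\mm}+C_{\epsilon,\alpha}R^{\mm}$.
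\end{theorem}

\begin{proof}
If $n=yR^{\mm}$ with $y\ge1$, then $\log\tau\le\log(2y)+3\ell'$. By enlarging the constants in the statement we may therefore assume that
\begin{equation}\label{eq:large}
n/K\ge a\,D\Delta^{-2}\log\tau ,
\end{equation}
with $a$ as large as we wish. If $K\le W^2$, uniform sampling then fails with probability at most $W^2e^{-\lfloor n/K\rfloor\Delta^2/2}\le\epsilon$. Assume from now on that $K>W^2$.

For a state $x$, let $\phi_i(x)$ be the expected number of arms opposite to $i$ that visit $x$. Let $\sigma_i$ be the first $t\le\tau$ at which the state of arm $i$ has $\phi_i<\tau^2$, with $\sigma_i=\tau$ if there is none. Put $\Sigma=\sum_i\E\sigma_i$. The $\sigma_i$ are independent and at most $\tau\le K$. By \eqref{eq:bern}, with probability at least $1-\epsilon/10$,
\begin{equation}\label{eq:sigma}
\Big|\sum_i\sigma_i-\Sigma\Big|\le\epsilon\Sigma+C_\epsilon K .
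\end{equation}

\emph{Every strategy pays $\Sigma$.} Take a strategy with budget $n^*(\epsilon)$ that succeeds with probability at least $\epsilon$, and let $T_i$ be its number of pulls of arm $i$. Fix a bad arm $i$ and a state $x$ with $t<\tau$ rewards. Condition on the event that $i$ visits $x$, and on the set $Z$ of good arms that visit $x$. The first $t$ rewards of the arms of $Z\cup\{i\}$ are then independent uniform orderings of one histogram.

Extend the run by bringing every arm to $t+1$ pulls, starting with the recommended arms. At any time, the arms of $Z\cup\{i\}$ that have not had their $(t+1)$th pull are uniformly distributed over their positions, even if all the other arms are revealed. So the arms of $Z\cup\{i\}$ get this pull in a uniformly random order. If the strategy succeeds and $T_i\le t$, then $i$ comes last, and this has probability $1/(1+|Z|)$. Since $|Z|$ is a sum of independent indicators,
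$$\E\frac1{1+|Z|}=\int_0^1\E(1-y)^{|Z|}\,dy\le\int_0^1e^{-y\phi_i(x)}\,dy\le\frac1{\phi_i(x)} .$$
Summing over $t<\tau$ and over the states with $\phi_i\ge\tau^2$ gives $\P(\text{success},\,T_i<\sigma_i)\le1/\tau$. The same holds for a good arm, by starting the extension with the arms that are not recommended. Thus $\E[\mathbf{1}_{\{\text{success}\}}\sum_i(\sigma_i-T_i)^+]\le K$. With probability at least $\epsilon/2$ we then have $\sum_i\sigma_i\le n^*(\epsilon)+2K/\epsilon$. This event intersects \eqref{eq:sigma}, so
\begin{equation}\label{eq:toplower}
(1-\epsilon)\Sigma\le n^*(\epsilon)+C_\epsilon K .
\end{equation}

\emph{ARP is correct.} We ignore the budget for the moment. Let $\bar\mu=(\mu_m+\mu_{m+1})/2$, and let $\xi_1$ be the event that every score is strictly on the same side of $\bar\mu$ as the corresponding mean. By \eqref{eq:large}, it fails with probability at most $Ke^{-\tau\Delta^2/2}\le\epsilon/10$. On $\xi_1$ the good arms are those of rank at most $m$.

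Call a \emph{rule} any map from states to the three actions accept, reject and read on. There are at most $3^{(\tau+1)^D}$ rules. Given the tapes, consider the intervals of ranks, and their intersections with the set of arms accepted, or rejected, by a rule. Let $\xi_2$ be the event that each such set $I$ satisfies
$$\big|\,|I|-\eta^{-1}|I\cap A|\,\big|\le|I|/100+W .$$
The sample $A$ is independent of the tapes, $\log K\le\tau$, and $\tau$ is large. By \eqref{eq:bern} and a union bound, $\xi_2$ fails with probability at most $\epsilon/10$. On $\xi_2$, such a set has fewer than $2W$ elements if it does not meet $A$.

We work on $\xi_1\cap\xi_2$ and identify each arm with its rank. Let $u$ be the largest rank in $A^+$ (or $0$), and let $v$ be the smallest rank in $A^-$ (or $K+1$). We show by induction that $u\le m<v$ and $v-u\le d$. This holds at the start.

Suppose that it holds before step (2). A complete tape determines the score, so no state with $\tau$ rewards is visited by both $A^+$ and $A^-$. Every arm visits its own states. Hence all arms of $A^+$ are accepted and all arms of $A^-$ are rejected. By $\xi_2$, fewer than $2W$ arms of rank at most $u$ are rejected, and fewer than $2W$ arms of rank at least $v$ are accepted. For $u<q<v$ we have
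$$q=|P|+|\{i\le q:i\notin P\}|-|\{i>q:i\in P\}|,$$
and the last two sets have at most $d+4W$ elements in total. When $d\ge100W$ this gives $|\wh r(q)-q|\le(d+4W)/100+2W\le d/20$. So step (3) adds only good arms to $A^+$ and only bad arms to $A^-$. Afterwards, every arm of $A$ with rank at most $m-d/10$ or greater than $m+d/10$ is labelled. Any $2W$ consecutive ranks meet $A$, so the new values satisfy $v-u\le d/5+4W\le d/2$. This completes the induction.

When step (4) starts, at most $d+4W\le104W$ arms are misclassified by $P$. By \eqref{eq:large}, each new average fails to be strictly on the right side of $\bar\mu$ with probability at most $W^{-2}$. So, with probability at least $1-105/W\ge1-\epsilon/10$, this failure occurs for no misclassified arm and for at most $K/W$ arms in all. Then at most $104W+K/W\le K/\tau$ arms of $P$ have a new average below $\bar\mu$, and they include all the bad arms of $P$. These bad arms are therefore suspects. In the same way all the good arms outside $P$ are suspects, and the output is correct.

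\emph{ARP pays $\Sigma$.} Since the labels are right, step (2) never reads the tape of arm $i$ beyond a state that no opposite arm of $A$ visits. If $\sigma_i<\tau$, the state of arm $i$ at time $\sigma_i$ is visited by such an arm with probability at most $\eta\tau^2=1/\tau$. Step (1) costs $K\eta\tau\le K$ in expectation. On $\xi_1\cap\xi_2$, steps (1) to (3) thus cost at most $\sum_i\sigma_i+Y$, where $Y\ge0$ and $\E Y\le2K$. Step (4) costs at most $\epsilon n+4K$. By \eqref{eq:sigma} and Markov's inequality for $Y$, ARP succeeds within its budget with probability at least $1-\epsilon$ provided that
\begin{equation}\label{eq:topupper}
(1+\epsilon)\Sigma+\epsilon n+C_\epsilon K\le n .
\end{equation}
Together with \eqref{eq:toplower}, this proves the first claim.

\emph{The value of $\Sigma$.} Let the instance be $\alpha$-regular, so that $D\le1/\alpha$. Put $f_i(t)=\sum_je^{-t\KL(\nu_i,\nu_j)}$, where $j$ ranges over the arms opposite to $i$. Let $x_t$ be the state of arm $i$ after $t$ rewards. By \eqref{eq:typical} and by counting states, with probability at least $1-2/\tau$ every $x_t$ satisfies $t\|\wh\nu-\nu_i\|_1^2\le\zeta$ and has probability at least $(\tau+1)^{-D-1}$ under $\nu_i$. Then \eqref{eq:llr} gives, for all $t\le\tau$,
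$$\tau^{-C_{\epsilon,\alpha}}f_i\big((1+\epsilon)t\big)\le\phi_i(x_t)\le\tau^{C_{\epsilon,\alpha}}f_i\big((1-\epsilon)t\big).$$
Now $f_i(\gamma_i)=1$, and by Pinsker's inequality $\log f_i$ decreases at rate at least $2\Delta^2$. In particular $\gamma_i\le\Delta^{-2}\log K\le\tau$. On the event above it follows that $|\sigma_i-\gamma_i|\le2\epsilon\gamma_i+C_{\epsilon,\alpha}\Delta^{-2}\log\tau$, and the complementary event contributes at most $2$ to $\E|\sigma_i-\gamma_i|$. Hence
\begin{equation}\label{eq:value}
|\Sigma-\Gamma^{\mm}|\le2\epsilon\Gamma^{\mm}+C_{\epsilon,\alpha}K\Delta^{-2}\log\tau .
\end{equation}
By \eqref{eq:large} the last term is at most $\epsilon n$, so \eqref{eq:topupper} holds under the budget condition of the last claim.

For the lower bound on $n^*(\epsilon)$, take the smallest $n$ that satisfies this budget condition. Then $\log\tau\le C_{\epsilon,\alpha}\ell'$. If $K>W^2$, combine \eqref{eq:toplower} and \eqref{eq:value}. If $K\le W^2$, then $\Gamma^{\mm}\le K\Delta^{-2}\log K\le C_{\epsilon,\alpha}R^{\mm}$ and there is nothing to prove.
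\end{proof}

If $D$, $1/\Delta$ and $1/\alpha$ stay bounded, then $\Gamma^{\mm}$ is at least of order $K\log\min(m,K-m)$, while $R^{\mm}$ is of order $K\log\log K$. So the threshold is sharp as soon as $m$ and $K-m$ grow faster than every power of $\log K$.

\section{Examples}\label{sec:ex}

We evaluate the thresholds in three cases. These are asymptotic calculations, not simulations. The additive terms become negligible only for a very large number of problems or arms.

\begin{itemize}
\item \emph{Identical problems.} Take $M$ copies of the first test problem of \cite{BWV13}, with one Bernoulli arm of mean $0.5$ and nineteen of mean $0.4$. To first order, the constraints defining $\gamma_0$ are $t_1\kl(0.5,0.4)+t_i\,\kl(0.4,0.5)\ge\log M$ for $i\ge2$. The cheapest solution pulls only the best arm, and
$$\Gamma_0\sim\frac{M\log M}{\kl(0.5,0.4)}\approx49\,M\log M .$$
Here $H\log M=2000\,M\log M$. Suppose instead that each problem is given to an algorithm whose error is of order $1/M$ on all Bernoulli problems. By the change of measure recalled in Section \ref{sec:complexity}, the expected cost is then asymptotically at least $19M\log M/\kl(0.4,0.5)>943\,M\log M$.

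\item \emph{A rare second kind.} Replace $M^\beta$ of these problems, where $0<\beta<1$, by problems with means $(0.6,0.5,0.4,\dots,0.4)$. The new problems have a smaller $H_p$, and they form a vanishing fraction of the instance. Yet they add the constraints $t_i\,\kl(0.4,0.6)\ge\beta\log M$, for $i\ge2$, to each of the old problems. The threshold becomes approximately $(49+222\beta)\,M\log M$. So no expression of the form $\log M$ times a sum of single-problem complexities can give the threshold in general.

\item \emph{Two groups of arms.} In the $m$-best arms problem, let all good arms have distribution $\nu$ and all bad arms distribution $\nu'$. Then
$$\Gamma^{\mm}=\frac{m\log(K-m)}{\KL(\nu,\nu')}+\frac{(K-m)\log m}{\KL(\nu',\nu)} .$$
When $D\ge3$, these divergences can be much larger than $\Delta^2$. ARP attains this value although it is told neither the distributions nor that there are only two of them.
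\end{itemize}

\end{document}
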